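\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\btD}{\tilde{\bm{\Delta}}}

\begin{document}
\title{Reed-Muller Codes on Additive Multiple Access Channels: A Short Achievability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reed-Muller (RM) codes can be decoded jointly on Q-MACs, the memoryless two-user channels that add a pair of correlated noise bits to the two input bits. Abdelhadi, Sandon, Abbe and Urbanke described the achievable rates by four constraints. We give a short proof of their achievability theorem: when the constraints hold with a fixed margin, the block error probability at length $2^m$ is at most $\exp(-2^{\Omega(\sqrt m)})$. The proof uses textbook facts about entropy and no earlier coding theorem for RM codes. It neither combines estimates of bits nor reduces to a single-user channel. It conditions on a decoding failure and shows that, unless failure is very rare, the error pattern singles out a constraint with almost no margin. The argument extends to any fixed number of users with additive noise.
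\end{abstract}

\section{Introduction}

\subsection{Reed-Muller Codes}

The words of the code $RM(r,m)$, for $r\ge0$, are the functions $\F^m\to\F$ given by polynomials of degree at most $r$. Kudekar et al.~\cite{kudekar} proved that these codes achieve capacity on erasure channels. On binary memoryless symmetric (BMS) channels, this was proved for the bit error probability by Reeves and Pfister~\cite{RP} and for the block error probability by Abbe and Sandon~\cite{AS}; see also~\cite{camellia,PR}. The proof in~\cite{AS} boosts weak estimates of a bit recursively, and then passes from bits to blocks using list decoding and weight enumerators. Pfister~\cite{pfister} recently gave a much simpler proof, which combines the weak estimates all at once by Finner's inequality~\cite{finner}.

Abdelhadi, Sandon, Abbe and Urbanke~\cite{ASAU} considered two users who each send an RM codeword through a multiple access channel with correlated additive noise, called a Q-MAC. Their main theorem~\cite[Thm.~2]{ASAU} says that both words can be recovered under the three usual rate constraints and a fourth one, which accounts for the overlap of the codes. They also show that the non-strict forms of these constraints are necessary. Their achievability proof has three stages. An entropy count gives a weak estimate of a bit of one of the two words or of their sum. The boosting argument of~\cite{AS} then recovers that word. Finally, the BMS capacity theorem recovers what is left.

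\subsection{Contributions -- Executive Summary}

We prove \cite[Thm.~2]{ASAU} from scratch, with an explicit error bound (Theorem~\ref{thm:main}). The main tools are the chain rule and Pinsker's inequality. The idea is that a decoding failure exhibits two noise vectors that explain the same output. If failure is not very rare, both still look i.i.d.\ on a suitable affine subspace, and this forces a shorter RM code to have large rate. One argument covers all four constraints.

\subsection{Relation to Earlier Proofs}

The closest work is~\cite{pfister}, which treats a single user with a binary or non-binary alphabet. The shortest earlier route to \cite[Thm.~2]{ASAU} that we know of is to keep its three stages and adapt~\cite{pfister} to the last two. We share three ingredients with that route and claim none of them.
\begin{itemize}
\item Passing to a shorter RM code of almost the same rate goes back to~\cite{RP}. Averaging over the affine subspaces through a point is done in~\cite{camellia,pfister}.
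\item Our closing entropy count is the bending argument of~\cite{AS,ASAU}, read in the contrapositive.
\item Lemma~\ref{lem:flat} rests on Shearer's inequality~\cite{shearer} for relative entropy. Pfister derives Finner's inequality from this inequality~\cite[App.~A]{pfister}, and the discovery that such a bound is strong enough for block error is his. Applying it after conditioning on an event follows~\cite{GLSS}. Combining such conditioning with Pinsker's inequality is familiar from parallel repetition~\cite{raz}.
\end{itemize}

What we add is the use of that lemma on the true noise and the decoder's guess together, through the identity~\eqref{eq:swap} below. This removes the likelihood ratios, the Bhattacharyya parameters, the Chernoff argument and the passage from Shearer's inequality to Finner's, which are used in~\cite{pfister}. It also removes the staging of~\cite{ASAU}: no word is decoded first, so no single-user theorem has to be proved or quoted.

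Decoding by sampling from the posterior is a standard device; see, e.g.,~\cite{YAG}. Having one rate constraint per subgroup is familiar from group codes~\cite{CF}.

\section{Definitions}

\subsection{The channel, its subcodes and the decoder}

Logarithms are in base $2$. We write $D(\mu\|\nu)$ for relative entropy and $\|\mu-\nu\|=\sum_y(\mu(y)-\nu(y))_+$ for total variation distance. Pinsker's inequality~\cite{CT} implies $\|\mu-\nu\|^2\le D(\mu\|\nu)/2$. Coordinates are ordered lexicographically. The vectors $\bm Y_S$, $\bm Y_{<j}$ and $\bm Y_{-j}$ consist of the entries of $\bm Y$ in $S$, before $j$, and other than $j$. A \emph{flat} is an affine subspace.

\begin{definition}[Q-MAC~\cite{ASAU}]
Let $P$ be a distribution on $\F^2$. The Q-MAC with noise $P$ maps a vector $\bm X$ with entries in $\F^2$ to $\bm Y=\bm X+\bD$, where $\bD$ is independent of $\bm X$ and has i.i.d.\ entries of law $P$. User $\ell\in\{1,2\}$ supplies the component $X_i^{(\ell)}$ of each $X_i$.
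\end{definition}

Let $m\ge1$ and $n=2^m$, and let $C_\ell=RM(r_\ell,m)$ have rate $R_\ell$. We regard $C=C_1\times C_2$ as a space of functions $\F^m\to\F^2$ and draw $\bm X$ uniformly from $C$. As $C$ contains the constant functions, $(X_0,Y_0)$ is one use of the channel with a uniform input.

\begin{definition}[Restricted alphabets]\label{def:K}
For a nonzero subspace $K\subseteq\F^2$, let $C_K$ be the set of words of $C$ whose entries all lie in $K$. With $A$ uniform on $K$ and independent of $\Delta_0$, put
\[
R_K=\tfrac1n\log|C_K|,\qquad I_K=H[A+\Delta_0]-H[\Delta_0].
\]
\end{definition}

\begin{definition}[Sampling decoder]
Given $\bm Y$, this decoder outputs a fresh sample $\tilde{\bm X}$ from the conditional law of $\bm X$. Its block error probability is $\varepsilon=\Pr[\tilde{\bm X}\neq\bm X]$.
\end{definition}

Maximum a posteriori decoding is optimal, so its block error probability is at most $\varepsilon$.

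\subsection{Contributions -- Extended Version}

The proof has three steps.
\begin{itemize}
\item {\bf Fixing a failure:} We fix the subspace $K$ spanned by the entries of $\bm X+\tilde{\bm X}$, and two entries that span it. This costs a factor of at most $16n^2$ in probability.
\item {\bf Exchanging the noises:} Unless this event is very rare, it shows that when a shorter version of $C_K$ is transmitted, each input symbol is almost independent of the outputs at the other positions.
\item {\bf Counting entropy:} The shorter code then has rate nearly $I_K$ or more, and hence so does $C_K$.
\end{itemize}

\section{Main Results}

\subsection{The rate region in terms of subspaces}

The constraints of~\cite[Thm.~2]{ASAU} are
\begin{equation}\label{eq:region}
\begin{aligned}
R_1+R_2&<I[(X_0^{(1)},X_0^{(2)});Y_0],\\
R_1&<I[X_0^{(1)};X_0^{(2)},Y_0],\\
R_2&<I[X_0^{(2)};X_0^{(1)},Y_0],\\
\min(R_1,R_2)&<I[X_0^{(1)};X_0^{(1)}+X_0^{(2)},Y_0].
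\end{aligned}
\end{equation}
These are exactly the inequalities $R_K<I_K$ for the four nonzero subspaces $\F^2$, $\{00,10\}$, $\{00,01\}$ and $\{00,11\}$, in this order. On the left, the codes $C_K$ are copies of $C_1\times C_2$, $C_1$, $C_2$ and $C_1\cap C_2=RM(\min(r_1,r_2),m)$. On the right, the first quantity is $I_{\F^2}$. In each other line, the bit revealed alongside $Y_0$ is independent of the bit sought and leaves $X_0$ uniform on a coset of $K$. The bit sought labels the two points of that coset, so the information is $I[A;A+\Delta_0]=I_K$.

\subsection{Restriction to a flat}

An affine substitution does not raise the degree of a polynomial. So if a flat $V$ of codimension $t$ is identified with $\F^{m-t}$ by any affine bijection, the words of $RM(r,m)$ restrict on $V$ to words of $RM(r,m-t)$. We need one fact about the rate of this code and one about the noise on $V$.

\begin{lemma}\label{lem:rate}
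For $0\le t\le m$, the rate of $RM(r,m-t)$ exceeds that of $RM(r,m)$ by at most $t/\sqrt m$.
\end{lemma}
\begin{proof}
The rate of $RM(r,s)$ is $\Pr[B_s\le r]$, where $B_s$ counts the heads in $s$ fair tosses. Lowering $s$ by one raises it by
\[
\tfrac12\Pr[B_{s-1}=r]\le\frac1{2\sqrt s}\le\sqrt s-\sqrt{s-1},
\]
by the standard bound $\binom{s-1}{r}\le2^{s-1}/\sqrt s$. The total is at most $\sqrt m-\sqrt{m-t}\le t/\sqrt m$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\bD$ and $\btD$ be jointly distributed vectors indexed by $\F^m$, each with i.i.d.\ entries of law $P$. Let $\Ev$ be an event of positive probability, let $0\le t\le m$, and put
\[
\eta=\sqrt{2^{-t}\log(1/\Pr[\Ev])}.
\]
Every point $i$ lies in a flat $V$ of codimension $t$ such that, given $\Ev$, the laws of $\bD_{V\setminus\{i\}}$ and $\btD_{V\setminus\{i\}}$ are each within total variation distance $\eta$ of the i.i.d.\ law $P^{V\setminus\{i\}}$.
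\end{lemma}
\begin{proof}
Let $Q$ be the law of $\bD$ given $\Ev$, and for each point $v$ let
\[
d_v=\mathbb E_Q[-\log P(\Delta_v)]-H_Q[\Delta_v|\bD_{<v}].
\]
This is an average of relative entropies, so $d_v\ge0$. The chain rule and the pointwise bound $Q\le P^n/\Pr[\Ev]$ give
\[
\textstyle\sum_v d_v=D(Q\|P^n)\le\log(1/\Pr[\Ev]).
\]
For a set $S$, the chain rule expands $D(Q_S\|P^S)$ in the same way, except that each entropy is conditioned only on the earlier entries in $S$. Less conditioning gives more entropy, so
\[
\textstyle D(Q_S\|P^S)\le\sum_{v\in S}d_v.
\]
Take $S=V\setminus\{i\}$, where $V$ is a uniformly random flat of codimension $t$ through $i$. Each $v\ne i$ lies in $S$ with probability $(2^{m-t}-1)/(2^m-1)\le2^{-t}$, so $D(Q_S\|P^S)$ has mean at most $\eta^2$. The same holds for $\btD$. For some $V$, the two relative entropies therefore sum to at most $2\eta^2$. Apply Pinsker's inequality to each.
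\end{proof}

\subsection{RM codes on the Q-MAC}

\begin{theorem}\label{thm:main}
Let two RM codes of length $2^m$ be used on a Q-MAC. Suppose that \eqref{eq:region} holds, and let $\gamma=\min_K(I_K-R_K)>0$ be the smallest of its four margins. Then
\begin{equation}\label{eq:bound}
\log(1/\varepsilon)\ \ge\ \gamma^2\,2^{\gamma\sqrt m/4-13}-2m-4.
\end{equation}
In particular, if $\gamma$ stays bounded away from $0$ as $m\to\infty$, then $\bm X$ is recovered from $\bm Y$ with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Assume $\varepsilon>0$. Let $t=\lfloor\gamma\sqrt m/4\rfloor$, which is at most $m$ because $\gamma\le1$.

\emph{Step 1: Fixing a failure.}
The pair $(\tilde{\bm X},\bm Y)$ has the same law as $(\bm X,\bm Y)$. Hence $\btD=\bm Y+\tilde{\bm X}$, like $\bD$, has i.i.d.\ entries of law $P$. Their sum
\[
\bm W=\bD+\btD=\bm X+\tilde{\bm X}
\]
lies in $C$ and is nonzero with probability $\varepsilon$. The span of the entries of $\bm W$ is always spanned by two of them, not necessarily distinct. So $\{\bm W\ne0\}$ is covered by at most $16n^2$ events
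\[
\Ev=\{W_{i_1}=a_1,\ W_{i_2}=a_2,\ \bm W\in C_K\},
\]
where $K=\operatorname{span}(a_1,a_2)\ne\{0\}$. Fix one with $\Pr[\Ev]\ge\varepsilon/(16n^2)$, and let $\eta$ be as in Lemma~\ref{lem:flat}.

\emph{Step 2: Exchanging the noises.}
Let $C'_K$ be the set of $K$-valued words of $RM(r_1,m-t)\times RM(r_2,m-t)$. Call its length $n'$ and its rate $R'_K$. In a separate experiment, send a uniform word $\bm X'\in C'_K$ through the channel and receive $\bm Y'$. Fix a position $j$. The symbol $X'_j$ is uniform on $K$, since $C'_K$ is linear and contains the $K$-valued constants. For $x\in K$, let $\mu_x$ be the law of $\bm Y'_{-j}$ given $X'_j=x$. We claim that
\begin{equation}\label{eq:claim}
\|\mu_x-\mu_{x+a_\ell}\|\le2\eta\qquad(x\in K,\ \ell=1,2).
\end{equation}

Take the flat $V$ that Lemma~\ref{lem:flat} provides for the point $i_\ell$. Identify it with $\F^{m-t}$ by an affine bijection sending $i_\ell$ to $j$, and condition on $\Ev$. Then $\bm W_V$ is a word of $C'_K$ with entry $a_\ell$ at $j$. Independently of everything else, draw $\bm U$ uniformly among the words of $C'_K$ with entry $x$ at $j$. Whatever the value of $(\bD,\btD)$, the word $\bm U+\bm W_V$ is uniform among those with entry $x+a_\ell$ at $j$. So it too is independent of $(\bD,\btD)$. Now
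\begin{equation}\label{eq:swap}
\bm U+\bD_V=(\bm U+\bm W_V)+\btD_V .
\end{equation}
Each side is a random word plus independent noise. After position $j$ is deleted, each noise is within $\eta$ of i.i.d. The law of the remaining vector is thus within $\eta$ of $\mu_x$, by the left side, and within $\eta$ of $\mu_{x+a_\ell}$, by the right side. This proves~\eqref{eq:claim}.

\emph{Step 3: Counting entropy.}
As $a_1$ and $a_2$ span $K$, any two of the laws $\mu_x$ are within $4\eta$ of each other. Their average $\mu$ therefore satisfies $\|\mu_x-\mu\|\le4\eta$, and also $\mu_x\le4\mu$ because $|K|\le4$. Using $\ln z\le z-1$ and summing over the support of $\mu_x$,
\begin{align*}
D(\mu_x\|\mu)&\le(\log e)\sum_y\frac{\mu_x(y)}{\mu(y)}\bigl(\mu_x(y)-\mu(y)\bigr)\\
&\le4(\log e)\,\|\mu_x-\mu\|\le24\eta.
\end{align*}
Averaging over $x$ gives $I[X'_j;\bm Y'_{-j}]\le24\eta$. The noise at $j$ is independent of $(X'_j,\bm Y'_{-j})$, so data processing gives $I[Y'_j;\bm Y'_{<j}]\le24\eta$. This holds for every $j$, whence
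\begin{align*}
n'R'_K&\ge I[\bm X';\bm Y']=H[\bm Y']-n'H[\Delta_0]\\
&=\sum_j\bigl(H[Y'_j]-H[\Delta_0]-I[Y'_j;\bm Y'_{<j}]\bigr)\\
&\ge n'(I_K-24\eta).
\end{align*}
The code $C_K$ is a copy of one RM code or of a product of two, so Lemma~\ref{lem:rate} gives
\[
R'_K\le R_K+2t/\sqrt m\le I_K-\gamma/2.
\]
Hence $\eta\ge\gamma/48$, and
\[
\log\frac{16n^2}{\varepsilon}\ge\log\frac1{\Pr[\Ev]}=2^t\eta^2\ge\gamma^2\,2^{\gamma\sqrt m/4-13},
\]
which is~\eqref{eq:bound}.
\end{proof}

\begin{remark}
The last sentence of the theorem is \cite[Thm.~2]{ASAU}. The bound~\eqref{eq:bound} holds for all $P$, $r_1$ and $r_2$. It gives $\varepsilon\to0$ even for a vanishing margin, provided $\gamma\ge8(\log m)/\sqrt m$.
\end{remark}

\subsection{Quantum Pauli channels}

The application in~\cite{ASAU} carries over with the same error bound. If $r_1+r_2\ge m-1$, then $C_1^\perp\subseteq C_2$, and the pair defines a CSS code of rate $R_1+R_2-1$. An i.i.d.\ Pauli error is a vector $\bD$ of bit-flip and phase-flip indicators, and measuring the syndrome reveals the coset $\bD+C$. A uniform element of this coset has the same joint law with $\bD$ as $\bm Y$ does. So when~\eqref{eq:region} holds, decoding that element identifies the error with probability $1-\varepsilon$.

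\section{Discussion}

\subsection{More users}

Fix $k\ge1$, let $P$ be a distribution on $\F^k$, and let $C$ be the product of the codes $RM(r_\ell,m)$ for $1\le\ell\le k$. Definition~\ref{def:K} makes sense for each nonzero subspace $K\subseteq\F^k$. If $I_K-R_K\ge\gamma$ for all such $K$ and a constant $\gamma>0$, then again $\varepsilon\le\exp(-2^{\Omega(\sqrt m)})$.

To see this, run the proof with $t=\lfloor\gamma\sqrt m/(2k)\rfloor$. Step~1 now fixes $k$ entries, so $16n^2$ becomes $(2^kn)^k$. Step~2 is unchanged. In Step~3 we have $\|\mu_x-\mu\|\le2k\eta$ and $\mu_x\le2^k\mu$, so $24\eta$ becomes $3k2^k\eta$.

It remains to check that $R'_K\le R_K+kt/\sqrt m$. A function is $K$-valued exactly when the coefficients of its multilinear polynomial lie in $K$. Hence $R_K=\mathbb E f(B_m)$ and $R'_K=\mathbb E f(B_{m-t})$, where
\[
f(d)=\dim\{x\in K: x^{(\ell)}=0\text{ whenever }r_\ell<d\}.
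\]
This function is a sum of at most $k$ indicators of the form $\mathbf 1\{d\le r\}$, and Lemma~\ref{lem:rate} applies to each. The case $k=1$ is the block error theorem of~\cite{AS} for the binary symmetric channel.

\subsection{Limitations}

Our use of total variation puts $\gamma^2$ in front of $2^t$ in the exponent. For a single user, the corresponding factor in~\cite{pfister} is linear in the gap to capacity, and that result covers all BMS channels. As in~\cite{ASAU}, no efficient decoder is obtained.

\end{document}
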